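# Two-layer trigonometric transformation neural networks: Spectral-type convergence without smoothness, and its optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-layer trigonometric transformation neural network (TTNN) has $M$ neurons, each of which applies an activation to an affine function times a sum of $N$ sinusoids. A conventional two-layer network cannot approximate the Lipschitz class in $d\ge2$ variables faster than $M^{-1/(d-1)}$, whatever its activation. We show that the corresponding limit for TTNNs is $M^{-\Theta(N)}$. This has the form of the $hp$ law of spectral elements, but it needs no smoothness beyond Hölder continuity. The upper bound holds for one fixed, specially constructed activation, and three sinusoids per neuron already beat the conventional rate in every dimension $d\ge 2$. The lower bound holds for all bounded activations, with output weights up to $M^N$ and frequencies up to $\exp(M^N)$. It shows that our estimate by the modulus of continuity is sharp for every $d\ge2$, and that the rate is sharp on $C^r$ for $r<(d-1)/2$, up to the constant in the exponent. The main tool is a strengthening of the Turán–Nazarov inequality: a real exponential sum with $K$ terms and arbitrary real frequencies maps a compact subset of $[0,1]$ of measure $\alpha$ onto at least a fraction $(c\alpha)^{8K}$ of its range.

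## 1 Introduction

Two-layer neural networks approximate every continuous function, and on Barron-type classes their rate does not depend on the dimension (Barron, 1993; Pinkus, 1999). On classical smoothness classes they meet a barrier. A network of width $M$ is a sum of $M$ ridge functions, and such sums have worst-case error of order $M^{-r/(d-1)}$ on functions of $d$ variables with $r$ bounded derivatives (Maiorov, 1999; Geuchen et al., 2024). A suitable activation attains this order (Maiorov and Pinkus, 1999), and no activation improves it. The barrier therefore comes from the affine transformation inside the neuron.

### 1.1 Motivation

Wang and Gu (2025) replace the affine transformation by $(w^\top x+b)\psi(x;\hat\theta)$, where $\psi$ is a trainable polynomial or a finite Fourier series. They compare the resulting networks with spectral elements: the neurons play the role of a mesh, and $\psi$ enriches the shape functions. Their experiments show large gains on oscillatory targets.

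Their theorems do not distinguish the new networks from the old ones. The universal approximation theorem and the deep error bound are obtained by making $\psi$ constant, and the Barron-type bound has the usual order $M^{-1/2}$. This leaves two questions. Can a richer transformation pass the barrier for one hidden layer? If so, how does the order of convergence depend on the size of the transformation?

### 1.2 Our contribution

We answer both questions for trigonometric transformations. As in the theory of the ridge barrier, we measure an architecture by what it achieves with the best activation. Let $\omega_f$ be the modulus of continuity of $f$. For one fixed activation, we construct two-layer TTNNs $\phi$ with $M$ neurons and $N$ sinusoids per neuron such that
$$\|f-\phi\|_{L^\infty([0,1]^d)}\le 6\,\omega_f\big(M^{-N/(25d^3)}\big).\tag{1.1}$$
We then prove, under the bounds on the weights stated in the abstract, that the scale in (1.1) cannot be reduced below $M^{-C(d)N}$ for any bounded activation. Thus $1/M$ acts as a mesh size and $N$ as a polynomial degree. For fixed $N$ the convergence is algebraic of order proportional to $N$, and for fixed $M$ it is exponential in $N$.

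The lower bound is the harder half. Neither the activation nor, in effect, the frequencies limit the resolution. One must show that a short trigonometric sum cannot encode position accurately, however its scales are arranged. We derive this from the inequality
$$|p(X)|\ge (c|X|)^{8K}\Big(\max_{[0,1]}p-\min_{[0,1]}p\Big),\tag{1.2}$$
valid for compact $X\subset[0,1]$ and real-valued $p(t)=\sum_{j=1}^Kc_je^{i\lambda_jt}$ with $\lambda_j\in\mathbb R$. The constant $c>0$ is absolute.

### 1.3 Related works and comparison

One line of research concerns superpositions. Kolmogorov (1957) represents every continuous function as $\sum_m g_m(p_m(x))$ with nonsmooth inner functions $p_m$. Fixed smooth inner functions do not suffice (Vitushkin and Henkin, 1967). Approximate versions use staircases built from sigmoids (Kůrková, 1992), $C^2$ inner functions (Song et al., 2025) or sinusoids (Gleyzer et al., 2025). Our upper bounds use Kolmogorov's idea of numbering cells by a staircase, together with the activation device of Maiorov and Pinkus (1999).

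A second line obtains exponential or better convergence from periodic or floor activations in several hidden layers (Yarotsky and Zhevnerchuk, 2020; Shen et al., 2021; Yarotsky, 2021). Our staircase is a truncation of the one that Yarotsky (2021) builds from $\arcsin\circ\sin$, and he also combines staircases with a partition of unity.

The present results differ from earlier work in three respects.

- **One hidden layer.** Exponential convergence is obtained with a single hidden layer and a scalar activation. The inner functions are sums of $O(\log(1/\varepsilon))$ sinusoids.
- **A lower bound for every $N$.** A TTNN neuron depends on $N+1$ linear forms, so Geuchen et al. (2024) give the lower bound $M^{-r/(d-N-1)}$ when $N\le d-2$. That argument gives nothing for $N\ge d-1$, which includes the range of (1.1).
- **Measure of the image.** The Turán–Nazarov inequality (Nazarov, 1994) bounds the diameter of $p(X)$ from below, whereas (1.2) bounds its measure. For algebraic polynomials, estimates of this type are known (see, e.g., Bogachev et al., 2018). An exponential sum may take each value arbitrarily often. We handle this by combining Nazarov's removal of one frequency at a time with the maximal function.

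### 1.4 Organization

Section 2 defines the networks. Section 3 proves the upper bounds, the inequality (1.2) and the lower bound. Section 4 lists what remains open. Two technical lemmas are proved in Appendix A.

## 2 Trigonometric Transformation Neural Network

Throughout, $d\ge2$ and $\Omega=[0,1]^d$. We write $|X|$ for Lebesgue measure, $\|\cdot\|$ for the supremum norm, $\operatorname{osc}_Ip=\max_Ip-\min_Ip$, and
$$\omega_f(\delta)=\sup\{|f(x)-f(y)|:\ x,y\in\Omega,\ |x-y|_\infty\le\delta\}.$$
Lipschitz constants refer to $|\cdot|_\infty$. The constants $c,C>0$ may change from line to line.

### 2.1 Trigonometric neurons

Following Wang and Gu (2025), a trigonometric neuron is $\sigma(p(x))$ with
$$p(x)=(w^\top x+b)\sum_{l=1}^N\big(c_l\sin(u_l^\top x+v_l)+c_l'\cos(u_l^\top x+v_l)\big).\tag{2.1}$$
We call each summand a *sinusoid* and $|u_l|_\infty$ its *frequency*. Let $\mathcal T_N(\Lambda)$ be the set of functions (2.1) with all frequencies at most $\Lambda$. The remaining parameters are unrestricted.

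We also need the larger class $\mathcal P_N(\Lambda)$ of functions
$$\sum_{l=1}^N\big(\ell_l(x)\sin(u_l^\top x)+\ell_l'(x)\cos(u_l^\top x)\big),\qquad \ell_l,\ell'_l\ \text{affine},\quad |u_l|_\infty\le\Lambda .$$
It is closed under partial derivatives and under $p\mapsto p(\cdot+y)-p$. An affine function is a limit of single sinusoids, locally uniformly with all derivatives:
$$b+w^\top x=\lim_{\epsilon\to0}\big(b\cos(\epsilon w^\top x)+\epsilon^{-1}\sin(\epsilon w^\top x)\big).\tag{2.2}$$
Hence, on any line, an element of $\mathcal P_N(\Lambda)$ is such a limit of real exponential sums with at most $4N$ terms.

### 2.2 Two-layer architectures

For a Borel activation $\sigma:\mathbb R\to[-1,1]$, put
$$\mathcal F^\sigma_{M,N}(B,\Lambda)=\Big\{a_0+\sum_{m=1}^Ma_m\sigma(p_m):\ p_m\in\mathcal T_N(\Lambda),\ a_0\in\mathbb R,\ \sum_{m=1}^M|a_m|\le B\Big\}.$$
The lower bound will be proved for the larger class with trainable activations,
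$$\mathcal G_{M,N}(B,\Lambda)=\Big\{a_0+\sum_{m=1}^Mg_m(p_m):\ p_m\in\mathcal T_N(\Lambda),\ a_0\in\mathbb R,\ g_m\ \text{Borel},\ \sum_{m=1}^M\|g_m\|\le B\Big\}.$$

For the upper bounds we fix one activation. Enumerate as $P_1,P_2,\dots$ the polynomials with rational coefficients that satisfy $|P|<1$ on $[0,1]$. Let $\sigma_*:\mathbb R\to[-1,1]$ be a smooth function with $\sigma_*(2l+s)=P_l(s)$ for all $l\ge1$ and $s\in[0,1]$.

**Lemma 2.1.** *Suppose that each $p_m$, $1\le m\le M$, is an affine function plus at most $N-1$ sinusoids of frequency at most $\Lambda$, where $\Lambda>0$. Let $H_m\in C(\mathbb R)$ and $\sum_m\|H_m\circ p_m\|_{L^\infty(\Omega)}\le B$. Then $a_0+\sum_mH_m(p_m)$ is a uniform limit on $\Omega$ of elements of $\mathcal F^{\sigma_*}_{M,N}(B,\Lambda)$.*

*Proof.* Put $a_m=\|H_m\circ p_m\|_{L^\infty(\Omega)}$. On the interval $p_m(\Omega)$, the function $H_m(s)$ is a uniform limit of functions $a_m\sigma_*(\alpha s+\beta)$. For fixed $\alpha,\beta$, replace the affine part of $\alpha p_m+\beta$ by one sinusoid using (2.2). The result has the form (2.1) with $w=0$ and $b=1$. ∎

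**Remark 2.2.** As in Maiorov and Pinkus (1999), the information about the target is carried by the offsets $\beta$, which need many digits. Our results count neurons and real parameters, not bits, and we claim no such upper bounds for ReLU. Their analytic sigmoid can replace $\sigma_*$ if the width is tripled and the bound $B$ is dropped.

## 3 Approximation Property

### 3.1 Error bounds for continuous functions

#### 3.1.1 General approximation

The construction needs a staircase with very flat steps and a partition of unity concentrated on them. Let $\langle t\rangle$ be the distance from $t$ to $\mathbb Z$.

**Lemma 3.1.** *Let $k,A\ge1$ and $R\ge4$ be integers, and put $\kappa=6RAe^{-2A}$.*

*(i) There is a function $S$ such that $S(t)-t$ is a sum of $k$ sinusoids of frequency less than $4\pi k$, $|S(t)-t|\le\frac14$, and*
$$|S(t)-z|\le\tfrac14(2\pi/R)^{2k+1}\qquad\text{whenever } z\in\mathbb Z,\ |t-z|\le1/R.$$

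*(ii) There is an even, nonnegative, $1$-periodic trigonometric polynomial $\Phi$ of degree less than $3RA$ and mean one, whose integral over $\{t\in[0,1]:\langle t\rangle\ge 1/(2R)\}$ is at most $\kappa$.*

*(iii) The function $\chi(t)=\int_{|s|\le1/(2R)}\Phi(t-s)\,\mathrm ds$ is a nonnegative cosine polynomial with at most $3RA$ terms, each with coefficient in $[-1,1]$. For all $t$,*
$$\sum_{j=0}^{R-1}\chi(t+j/R)=1,\qquad \sum_{0\le j<R:\ \langle t+j/R\rangle>1/R}\chi(t+j/R)\le\kappa .$$

The proof is in Appendix A.1.

**Theorem 3.2.** *Let $M\ge2^{24d}$ and $N\ge2d+2$. For every $f\in C(\Omega)$ there is $\phi\in\mathcal F^{\sigma_*}_{M,N}(M^N\|f\|,M^N)$ such that*
$$\|f-\phi\|\le6\,\omega_f\big(M^{-N/(25d^3)}\big).$$

*Proof.* Set
$$R=\big\lfloor(M^{1/d}/2)^{1/4}\big\rfloor,\qquad k=\Big\lfloor\frac{N-2}{2d}\Big\rfloor,\qquad\rho=R^{k/d},\qquad\omega=\omega_f(1/\rho).$$
Then $R\ge\max(40,M^{1/(5d)})$ and $k\ge N/(5d)$, so $\rho\ge M^{N/(25d^3)}$. It suffices to obtain the error $6\omega$.

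Put $f_0=f-f(0)$. Since $\|f_0\|\le\lceil\rho\rceil\omega$, a constant network suffices if $\rho<6$ or $\omega=0$. Assume otherwise. Then $\|f_0\|\le2\rho\omega$ and $d\rho\le\rho^d=R^k$.

*Numbering the cells.* Let $D=\lfloor\rho\rfloor$ and $n=D-2\ge\rho/2$. Take $S$ and $\chi$ from Lemma 3.1 with $A=kR$. For $j\in\{0,\dots,R-1\}^d$ define
$$t_{j,i}=nx_i+j_i/R,\qquad p_j(x)=\sum_{i=1}^dD^{i-1}S(t_{j,i}).$$
For $z\in\mathbb Z^d$ consider the cell $\{x\in\Omega:|t_{j,i}-z_i|\le1/R\text{ for all }i\}$. Its diameter is at most $2/(Rn)\le1/\rho$. It is empty unless $0\le z_i\le D-1$ for all $i$, so the integer $\iota(z)=\sum_iD^{i-1}z_i$ identifies a nonempty cell. Because $(2\pi/R)^2\le1/R$, on this cell
$$|p_j(x)-\iota(z)|\le\tfrac14D^dR^{-k}\le\tfrac14 .$$

Choose a point in each nonempty cell. Let $G_j:\mathbb R\to\mathbb R$ equal the value of $f_0$ at that point on $[\iota(z)-\frac14,\iota(z)+\frac14]$. By linear interpolation we can arrange $\|G_j\|\le\|f_0\|$ and $\operatorname{Lip}G_j\le4\|f_0\|$. Define
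$$F(x)=\sum_jG_j(p_j(x))\prod_{i=1}^d\chi(t_{j,i}).$$
The products are nonnegative weights with sum one. If $x$ lies in a cell for $j$, then $|G_j(p_j(x))-f_0(x)|\le\omega$. The other indices have total weight at most $d\kappa$. Therefore
$$\|F-f_0\|\le\omega+2d\kappa\|f_0\|\le\omega+24kR^{k+2}e^{-2kR}\omega\le2\omega.\tag{3.1}$$

*Moving the weights inside the neurons.* Split $\chi$ into at most $R^3$ blocks $\chi_b$ with at most $k$ terms each, so that $\|\chi_b\|\le k$. Then $F$ is a sum of at most $R^{4d}$ terms $y_1\cdots y_d\,G_j(p_j)$, where $y_i=\chi_{b_i}(t_{j,i})$.

Let $H_j$ be the $d$-fold primitive of $G_j$ whose derivatives of order less than $d$ vanish at $0$. For $\tau>0$,
$$\tau^{-d}\sum_{I\subset\{1,\dots,d\}}(-1)^{d-|I|}H_j\Big(p_j+\tau\sum_{i\in I}y_i\Big)=y_1\cdots y_d\int_{[0,1]^d}G_j\Big(p_j+\tau\sum_is_iy_i\Big)\mathrm ds.\tag{3.2}$$
Take $\tau=R^{-6dk}$ and replace each term of $F$ by the left side of (3.2). The total change is at most
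$$R^{4d}\cdot k^d\cdot4\|f_0\|\cdot\tau dk\le8k^{d+1}R^{4d+k}\tau\,\omega\le\omega.\tag{3.3}$$

*Counting.* We now have at most $(2R^4)^d\le M$ neurons. Each argument in (3.2) is an affine function plus at most $2dk\le N-2$ sinusoids. Their frequencies are at most $6\pi kR^2n\le R^{4k}\le M^N$.

The arguments are bounded by $3R^k$, and on this range $|H_j|\le\|f_0\|(3R^k)^d/d!\le9R^{dk}\|f\|$. The sum of the sizes of all neurons is thus at most
$$9MR^{7d^2k}\|f\|\le M^{2dk+2}\|f\|\le M^N\|f\|.$$
Adding the constant $f(0)$ and using (3.1), (3.3) and Lemma 2.1 gives a network with error at most $4\omega$. ∎

#### 3.1.2 Application to neurons with few sinusoids

The constants above were chosen to cover all $M$ and $N$ at once. Very short sums already pass the ridge barrier.

**Theorem 3.3.** *Let $N\ge3$, $M\ge2$ and $\gamma=d-2+\frac2{2N-3}$. For every $1$-Lipschitz $f$ on $\Omega$ there is $\phi\in\mathcal F^{\sigma_*}_{M,N}(\infty,\infty)$ with*
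$$\|f-\phi\|\le C(d,N)\,(\log M/M)^{1/\gamma}.$$

*Proof.* We may assume $f(0)=0$. For an integer $n\ge2$, apply Lemma 3.1 with $k=N-2$, $R=\lceil2\pi n^{1/(2k+1)}\rceil$ and $A=\lceil\log n\rceil$. The error in part (i) is then at most $1/(4n)$, and $\kappa\le C/n$.

Write $x'=(x_3,\dots,x_d)$. Apply the positive Jackson operator in each variable of $x'$ to the even $2$-periodic extension of $f$. This gives a cosine polynomial $T(x_1,x_2,x')$ of degree at most $n$ in each of those variables, with coefficients continuous in $(x_1,x_2)$, such that $\|T\|\le1$ and $\|T-f\|\le C/n$. For $d=2$ take $T=f$.

For $0\le j<R$ put $p_j=S(nx_1+j/R)+x_2/2$. Choose a continuous map $\Gamma_j:\mathbb R\to[0,1]^2$ such that, for $z\in\mathbb Z$ and $s\in[z-\frac18,z+\frac58]$, the point $\Gamma_j(s)$ is the projection of $\big((z-j/R)/n,\,2(s-z)\big)$ onto $[0,1]^2$. If $\langle nx_1+j/R\rangle\le1/R$, then $\Gamma_j(p_j(x))$ is within $1/n$ of $(x_1,x_2)$. Hence
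$$F(x)=\sum_{j=0}^{R-1}\chi(nx_1+j/R)\,T\big(\Gamma_j(p_j(x)),x'\big)$$
satisfies $\|F-f\|\le C/n+2\kappa\le C/n$.

Expanding the products of cosines writes $F$ as a sum of at most $CR^2An^{d-2}\le Cn^\gamma\log n$ terms $y\,G(p_j)$, with $y$ a single sinusoid and $G$ continuous. If $H'=G$, this term is the uniform limit of $\tau^{-1}[H(p_j+\tau y)-H(p_j)]$ as $\tau\to0$. The arguments are affine functions plus at most $N-1$ sinusoids. Apply Lemma 2.1, and choose $n$ as large as the width permits. For small $M$ a constant network suffices. ∎

For $N=3$ the exponent is $1/(d-\frac43)$, compared with $1/(d-1)$ for conventional neurons with any activation. In the plane it is $N-\frac32$, compared with $1$.

#### 3.1.3 Application to high dimensions

The threshold $2^{24d}$ can be avoided by giving up the logarithmic dependence on the accuracy. The averaging argument below is that of Kůrková (1992).

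**Theorem 3.4.** *Let $0<\varepsilon<1$. Every $1$-Lipschitz $f$ on $\Omega$ is within $\varepsilon$ of an element of $\mathcal F^{\sigma_*}_{M,N}(1,\infty)$ in the supremum norm, where $M=\lceil4d/\varepsilon\rceil$, $N\le Cd^3\varepsilon^{-1}\log(d/\varepsilon)$, and $C$ is absolute.*

*Proof.* Assume $f(0)=0$. Use Lemma 3.1(ii) with $R=M$ and $A=\lceil Cd\log M\rceil$, so that $(M+1)^d\kappa\le\frac14$. The function
$$\tilde S(t)=\int_{-1/2}^{1/2}\lfloor t-s\rfloor\Phi(s)\,\mathrm ds$$
is affine plus fewer than $3MA$ sinusoids. It differs from $\lfloor t\rfloor$ by at most $\kappa$ when $\langle t\rangle\ge1/(2M)$.

For $0\le j<M$ let $p_j=\sum_i(M+1)^{i-1}\tilde S(Mx_i+j/M)$. As in Theorem 3.2, there is a continuous $G_j$ with $\|G_j\|\le1$ such that $|G_j(p_j(x))-f(x)|\le1/M$ whenever $\langle Mx_i+j/M\rangle\ge1/(2M)$ for all $i$. For each $x$ this condition fails for at most $d$ indices $j$. So $M^{-1}\sum_jG_j(p_j)$ has error at most $(2d+1)/M<\varepsilon$. Lemma 2.1 finishes the proof. ∎

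### 3.2 Lower error bounds

#### 3.2.1 Value distribution of exponential sums

In this part all constants are absolute. Let $q(t)=\sum_{j=1}^Kc_je^{i\lambda_jt}\not\equiv0$ with real $\lambda_j$. We use two results of Nazarov (1994, Theorem I and Section 1).

- For an interval $I$ and a set $X\subset I$ of positive measure,
$$\sup_I|q|\le(C|I|/|X|)^{K-1}\sup_X|q|.\tag{3.4}$$
- If $0=\lambda_1<\dots<\lambda_K=\lambda$ and $\lambda\ge K-1$, then $|\{t\in[0,1]:|q'|>y|q|\}|\le C\lambda/y$ for all $y>0$.

Suppose now only that $|\lambda_j|\le U$, and put $V=K+U$. Apply the second result to $e^{iVt}(q+\epsilon\cos Vt)$ and let $\epsilon\to0$. This gives
$$|\{t\in[0,1]:|q'|>y|q|\}|\le CV/y,\tag{3.5}$$
the case $y<2V$ being trivial. Two consequences are
$$q\ \text{has at most } CV \text{ zeros in }[0,1],\qquad\sup_{[0,1]}|q'|\le C^KV\sup_{[0,1]}|q|.\tag{3.6}$$
For the first, note that when $y$ is large each zero contributes length at least $1/(2y)$ to the set in (3.5). For the second, $|q'|\le CV|q|$ on a set of measure at least $\frac12$, and we apply (3.4) to $q'$.

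For $\theta>0$ write $\|h\|_\theta=(\int_0^1|h|^\theta)^{1/\theta}$.

**Theorem 3.5.** *There is an absolute constant $C_*$ with the following property. Let $p$ be a nonconstant real-valued exponential sum with at most $K$ terms and real $\lambda_j$. For every nonnegative Borel function $g\in L^2(\mathbb R)$,*
$$\|g\circ p\|_{1/(4K)}\le C_*^K\,\big(\operatorname{osc}_{[0,1]}p\big)^{-1/2}\,\|g\|_{L^2(\mathbb R)}.$$

*Proof.* We use induction on $K$. The case $K=1$ is vacuous. Write $o=\operatorname{osc}_{[0,1]}p$, let $U$ be the largest $|\lambda_j|$ with a nonzero coefficient, and put $V=K+U$. Supremum norms are taken on $[0,1]$.

*Case 1: $U\le K$, or $\|p''\|>U^2o/4$.* We claim that
$$\|p'\|\ge C^{-K}Vo.\tag{3.7}$$
If $U\le K$, this follows from $\|p'\|\ge o$ and $V\le2K$. Otherwise $V\le2U$, and it follows from (3.6) applied to $p'$.

By (3.6), $p$ has at most $CV$ intervals of monotonicity. Therefore
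$$\int_0^1g(p)^2|p'|\,\mathrm dt\le CV\|g\|_{L^2(\mathbb R)}^2 .$$
By (3.4), $|\{|p'|\le y\|p'\|\}|\le Cy^{1/K}$. So $Y=(\|p'\|/|p'|)^{1/2}$ satisfies $\|Y\|_{1/K}\le C^K$. Since $K+\frac12\le4K$, Hölder's inequality and (3.7) give
$$\|g\circ p\|_{1/(4K)}\le\|p'\|^{-1/2}\,\big\|g(p)|p'|^{1/2}\big\|_2\,\|Y\|_{1/K}\le C^Ko^{-1/2}\|g\|_{L^2(\mathbb R)}.$$

*Case 2: $U>K$ and $\|p''\|\le U^2o/4$.* Put $q=p+p''/U^2$. This real exponential sum has fewer terms than $p$, and $\operatorname{osc}_{[0,1]}q\ge o/2$. We compare $g\circ p$ with $g^*\circ q$, where $g^*$ is the centered Hardy–Littlewood maximal function.

Call a half-open dyadic interval $J\subset[0,1)$ *admissible* if $|J|\le1/U$ and $|p''|<|p'|/|J|$ on $J$. Dyadic subintervals of an admissible interval are admissible, and every $t\in[0,1)$ with $p'(t)\ne0$ lies in one. Let $J(t)$ be the maximal admissible interval containing $t$, and put
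$$Z(t)=\frac1{U|J(t)|}\ge1.$$

Let $h\le1/U$ be a dyadic length. If $|J(t)|<h$, the dyadic interval of length $h$ containing $t$ meets the set $X_h=\{|p''|\ge|p'|/h\}$. By (3.5), $|X_h|\le CUh$. The boundary points of $X_h$ in $(0,1)$ are zeros of the nonzero exponential sums $p''\pm p'/h$, so $X_h$ has at most $CU$ components by (3.6). It follows that $|\{|J(t)|<h\}|\le CUh$. Hence $|\{Z>y\}|\le C/y$, and
$$\|Z^2\|_{1/4}\le C.\tag{3.8}$$

Fix a maximal admissible interval $J$, and let $m=\inf_J|p'|$. Then $0<m\le|p'|\le em$ on $J$. For $t,t'\in J$,
$$|p(t')-q(t)|\le em|J|+\frac{em}{|J|U^2}\le2em|J|Z(t)^2 .$$
So $p(J)$ lies in an interval of this radius centered at $q(t)$. Consequently, for every $t\in J$,
$$\frac1{|J|}\int_Jg(p)\le\frac1{m|J|}\int_{p(J)}g\le4eZ(t)^2g^*(q(t)).$$

Let $\theta=1/(4K)$. By Jensen's inequality, $\int_Jg(p)^\theta\le\int_J\big(4eZ^2g^*(q)\big)^\theta$. Sum over $J$ and apply Hölder's inequality with $4K=4+4(K-1)$. Using (3.8), the induction hypothesis and the $L^2$ maximal theorem, we obtain
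$$\|g\circ p\|_{1/(4K)}\le C\|g^*\circ q\|_{1/(4(K-1))}\le C\,C_*^{K-1}o^{-1/2}\|g\|_{L^2(\mathbb R)}.$$
In both cases $C$ is independent of $C_*$. Choosing $C_*$ at least as large as these constants closes the induction. ∎

**Corollary 3.6.** *Let $p$ be a nonconstant uniform limit, on a compact interval $I$, of real exponential sums with at most $K$ terms. For every Borel set $E\subset\mathbb R$,*
$$\frac{|I\cap p^{-1}(E)|}{|I|}\le C\Big(\frac{|E|}{\operatorname{osc}_Ip}\Big)^{1/(8K)}.\tag{3.9}$$

*Proof.* For an exponential sum, rescale $I$ and take $g=\mathbf 1_E$ in Theorem 3.5. For open $E$ the estimate passes to uniform limits by Fatou's lemma. Outer regularity gives the general case. ∎

Taking $E=p(X)$ yields (1.2). The exponent in (3.9) cannot exceed $1/(K-1)$, because $t^{K-1}$ is the limit of the $K$-term sums $(\epsilon^{-1}\sin\epsilon t)^{K-1}$.

#### 3.2.2 Application to TTNNs

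From now on constants may depend on $d$. Divide $\Omega$ into $n^d$ cubes $Q$ of side $1/n$. Every nonconstant transformation in $\mathcal T_N(\Lambda)$ is an affine function of an element of
$$\mathcal S=\{p\in\mathcal P_{N+1}(\Lambda):\ p(0)=0,\ \|p\|_{L^\infty(\Omega)}=1\}.$$
The next lemma says that, outside a small set, each cube $Q$ contributes little to each level of $p$. It also reduces $\mathcal S$ to a finite set.

**Lemma 3.7.** *Let $n,N\ge1$, $\Lambda\ge2$ and $0<\eta\le\frac12$. There are a grid of fine cubes refining the grid of side $1/(4n)$, a finite set $\mathcal N\subset\mathcal S$ with*
$$\log\#\mathcal N\le CN^{d+2}\log(n\Lambda/\eta),$$
*and, for every $p\in\mathcal S$, a union $W(p)$ of fine cubes, such that:*

*(a) $|\Omega\setminus W(p)|\le\eta$;*

*(b) $|W(p)\cap Q\cap p^{-1}(E)|\le\eta^{-CN}n^{1-d}|E|$ for every $Q$ and every Borel set $E$;*

*(c) for every $p\in\mathcal S$ there is $\tilde p\in\mathcal N$ such that*
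$$\Big|\int_P\big(g(p)-g(\tilde p)\big)\,\mathrm dx\Big|\le n^{-d}|P|$$
*for all fine cubes $P\subset W(\tilde p)$ and all Borel $g$ with $\|g\|\le1$.*

The proof, which rests on (3.9), is in Appendix A.2.

**Theorem 3.8.** *There is $C_0=C_0(d)$ with the following property. Let $M,N,B\ge1$ and $\Lambda\ge2$, and suppose that the integer $n\ge1$ satisfies*
$$n^{d-1}\ge(2M)^{C_0N}B^2\log\Lambda.\tag{3.10}$$
*Then there is a smooth $f_n$ with $\|f_n\|=1$ and $\|\partial^\alpha f_n\|\le C(d,\alpha)n^{|\alpha|}$ for all $\alpha$, such that*
$$\|f_n-\phi\|_{L^1(\Omega)}\ge2^{-d-2}\qquad\text{for every }\phi\in\mathcal G_{M,N}(B,\Lambda).$$

*Proof.* Apply Lemma 3.7 with $\eta=2^{-d-1}/M$. Let $Q^\circ$ be the cube concentric with $Q$ of half its side. Choose independent uniform signs $\epsilon_Q\in\{-1,1\}$. For a tuple $(\tilde p_1,\dots,\tilde p_M)\in\mathcal N^M$ put
$$W=\bigcap_{m=1}^MW(\tilde p_m),\qquad\zeta=\sum_Q\epsilon_Q\mathbf 1_{W\cap Q^\circ}.$$
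Up to a null set, $\zeta$ is constant on each fine cube. By (a), $\int|\zeta|\ge2^{-d-1}$.

Fix $m$. Let $\mu_Q$ be the density of the image under $\tilde p_m$ of Lebesgue measure on $W\cap Q^\circ$. It is supported in $[-1,1]$ and has integral at most $n^{-d}$. By (b), $\mu_Q\le\eta^{-CN}n^{1-d}$. Define
$$Z=\sup_{\|g\|\le1}\Big|\int_\Omega\zeta\,g(\tilde p_m)\,\mathrm dx\Big|=\int_{-1}^1\Big|\sum_Q\epsilon_Q\mu_Q(s)\Big|\,\mathrm ds.$$
The Cauchy–Schwarz inequality gives
$$\mathbb EZ\le\Big(2\int\sum_Q\mu_Q^2\Big)^{1/2}\le\big(2\eta^{-CN}n^{1-d}\big)^{1/2}.$$

Changing one sign changes $Z$ by at most $2n^{-d}$. By the bounded differences inequality (McDiarmid, 1989), $\mathbb P(Z>\mathbb EZ+t)\le e^{-t^2n^d/2}$. Take
$$t^2=2n^{-d}\log\big(2M(\#\mathcal N)^M\big)\le(2M)^{CN}n^{1-d}\log\Lambda .$$
By a union bound, one choice of signs gives $Z\le\mathbb EZ+t$ for all tuples and all $m$. Fix these signs.

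Let $f_n=\sum_Q\epsilon_Qb_Q$, where the $b_Q$ are rescaled copies of one smooth bump with values in $[0,1]$, equal to $1$ on $Q^\circ$ and supported inside $Q$. Then $f_n$ has the stated bounds, and $\int\zeta f_n=\int|\zeta|\ge2^{-d-1}$ for every tuple.

Now let $\phi=a_0+\sum_mg_m(p_m)\in\mathcal G_{M,N}(B,\Lambda)$. After changing the $g_m$ without increasing their norms, we may assume $p_m\in\mathcal S$. If $|a_0|>B+2$, the conclusion is immediate. Otherwise choose $\tilde p_m$ by (c), and take the corresponding $\zeta$. For all $m$ and $\|g\|\le1$,
$$\Big|\int\zeta\,g(p_m)\Big|\le\mathbb EZ+t+n^{-d}\le\nu:=(2M)^{CN}n^{-(d-1)/2}(\log\Lambda)^{1/2}.$$
This includes constant $g$. Since $|\zeta|\le1$,
$$\|f_n-\phi\|_{L^1(\Omega)}\ge\int\zeta(f_n-\phi)\ge2^{-d-1}-(2B+2)\nu .$$
For $C_0$ large enough, (3.10) makes the last expression at least $2^{-d-2}$. ∎

**Remark 3.9.** Suppose that $p_1,\dots,p_M$ are fixed before the target is chosen, as in Kolmogorov's theorem. Then the set $\mathcal N$ is not needed, and the bounds in (a) and (b) do not involve $\Lambda$. In that setting Theorem 3.8 holds for arbitrary frequencies, with $\log\Lambda$ removed from (3.10).

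### 3.3 Optimal order of convergence

**Theorem 3.10.** *Let $M\ge2^{24d}$, $N\ge2d+2$ and $M^N\le\Lambda\le\exp(M^N)$.*

*(i) Let $\delta_{M,N}$ be the infimum of all $\delta$ for which some activation $\sigma:\mathbb R\to[-1,1]$ has the following property: every $f\in C(\Omega)$ admits $\phi\in\mathcal F^\sigma_{M,N}(M^N\|f\|,\Lambda)$ with $\|f-\phi\|\le6\omega_f(\delta)$. Then*
$$M^{-C(d)N}\le\delta_{M,N}\le M^{-N/(25d^3)}.$$

*(ii) Let $0<r<(d-1)/2$. There are $c,C>0$, depending only on $d$ and $r$, such that for all $1\le q\le\infty$,*
$$M^{-CN}\le\inf_\sigma\ \sup_{\|f\|_{C^r(\Omega)}\le1}\ \inf_{\phi\in\mathcal F^\sigma_{M,N}(M^N,\Lambda)}\|f-\phi\|_{L^q(\Omega)}\le CM^{-cN}.$$

*The upper bounds hold with $\sigma=\sigma_*$. The lower bounds remain true with $\mathcal G_{M,N}$ in place of $\mathcal F^\sigma_{M,N}$.*

*Proof.* Both upper bounds follow from Theorem 3.2.

For the lower bound in (i), apply Theorem 3.8 with $B=M^N$ and the least admissible $n$, so that $n\le M^{CN}$. Since $\omega_{f_n}(\delta)\le Cn\delta$, any admissible $\delta$ satisfies $6Cn\delta\ge2^{-d-2}$.

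For (ii), the functions in Theorem 3.8 satisfy $\|f_n\|_{C^r}\le C_rn^r$ with $C_r\ge1$. Apply that theorem with $B=C_rn^rM^N$. Because $d-1-2r>0$, condition (3.10) holds for some $n\le M^{CN}$. If $\phi\in\mathcal G_{M,N}(M^N,\Lambda)$, then $C_rn^r\phi\in\mathcal G_{M,N}(B,\Lambda)$. Hence $f=f_n/(C_rn^r)$ satisfies
$$\|f-\phi\|_{L^1(\Omega)}\ge2^{-d-2}/(C_rn^r)\ge M^{-CN}.\qquad∎$$

Part (ii) includes the Lipschitz class for $d\ge4$. In its setting, accuracy $\varepsilon$ is reached when $N\log M$ is of order $\log(1/\varepsilon)$, and not earlier. For fixed $d$, the least number of parameters is therefore of order $\log(1/\varepsilon)$. Conventional two-layer networks need order $\varepsilon^{-(d-1)}$ on the Lipschitz class.

## 4 Conclusion

Trigonometric transformations change what one hidden layer can do. With the best activation, the ridge rate is replaced by $M^{-\Theta(N)}$, which gives a precise form to the spectral element analogy of Wang and Gu. Both bounds have the same source. A sum of $N$ sinusoids can compress a set of measure $1/M$ by a factor $M^{-cN}$, and by (1.2) it cannot compress such a set by a factor smaller than $M^{-CN}$.

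Some questions are not settled here. The constants in the two exponents do not match. The lower bound restricts the output weights, and for trainable transformations it depends logarithmically on the frequencies. For $r\ge(d-1)/2$ we have proved sharpness only in the sense of Theorem 3.10(i), and not on the unit ball of $C^r$. We also do not know whether the one-term neurons used in the experiments of Wang and Gu can pass the ridge barrier.

## Appendix A. Proofs for Lemmas

### A.1 Proof of Lemma 3.1

Write $\arcsin y=\sum_{l\ge0}\gamma_ly^{2l+1}$, where $\gamma_l>0$ and $\sum_l\gamma_l=\pi/2$. Set
$$S(t)=t-\frac1{2\pi}\sum_{l<k}\gamma_l\sin^{2l+1}(2\pi t).$$
The sum involves only the harmonics $1,3,\dots,2k-1$, and $|S(t)-t|\le\frac14$. If $|t-z|\le1/R\le\frac14$, then $\arcsin\sin(2\pi t)=2\pi(t-z)$. Thus $|S(t)-z|\le\frac14|\sin2\pi t|^{2k+1}$, which proves (i).

Next consider
$$\Psi(t)=\Big(\frac{\sin(3R\pi t)}{3R\sin(\pi t)}\Big)^{2A}.$$
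This is a nonnegative trigonometric polynomial of degree $A(3R-1)$ with $\Psi(0)=1$. Each of its Fourier coefficients is bounded by its mean, so the mean is at least $1/(6RA)$. If $\langle t\rangle\ge1/(2R)$, then $|\sin\pi t|\ge1/R$ and $\Psi(t)\le9^{-A}$. Dividing $\Psi$ by its mean gives (ii).

The cosine coefficients of $\chi$ are at most $2/R$ in absolute value. The intervals of radius $1/(2R)$ centered at $t+j/R$ tile the circle. Those with $\langle t+j/R\rangle>1/R$ lie in $\{\langle s\rangle\ge1/(2R)\}$. This proves (iii). ∎

### A.2 Proof of Lemma 3.7

Put $K=8(N+1)$ and $\eta_0=\eta/8$. Every nonzero $q\in\mathcal P_{2N+2}(\Lambda)$ satisfies
$$|\{x\in\Omega:|q|\le y\|q\|\}|\le Cy^{1/K},\qquad\|\partial_iq\|\le\Theta\|q\|,\quad\text{where }\Theta=C^K\Lambda.\tag{A.1}$$
The second estimate is (3.6) on coordinate lines, extended by (2.2). For the first we use the ray argument of Brudnyi and Ganzburg (1973). In polar coordinates about a maximum point of $|q|$, a set $X\subset\Omega$ has relative length at least $|X|/d$ on some ray in $\Omega$. Apply (3.4) on that ray.

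Fix $y_1=(\eta_0/C)^K\le1$ so that the first bound in (A.1) is at most $\eta_0$ for $y=y_1$.

**Step 1: a set with bounded image densities.** Let $p\in\mathcal S$. Join $0$ to a point where $|p|=1$ by at most $d$ coordinate segments. Along one of them, in direction $e_i$, the function $p$ changes by at least $1/d$. Divide this segment into $\lceil n/\eta_0\rceil$ equal steps of length $\xi\le\eta_0/n$. Then $\Delta=p(\cdot+\xi e_i)-p$ satisfies $\|\Delta\|\ge\eta_0/(2dn)$. By (A.1),
$$|\Delta(x)|\ge y_0:=\frac{y_1\eta_0}{2dn}$$
outside a set of measure at most $\eta_0$. Outside another such set, $x$ and $x+\xi e_i$ lie in the same cube $Q$.

Foliate $Q$ by segments of length $1/n$ parallel to $e_i$. Let $Q'$ be the union of those on which $p$ has oscillation at least $y_0$. Every point of $Q\setminus Q'$ lies in one of the two exceptional sets, so $\sum_Q|Q\setminus Q'|\le2\eta_0$. By (3.9) and Fubini's theorem,
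$$|Q'\cap p^{-1}(E)|\le C|Q|\,(|E|/y_0)^{1/(8K)}.\tag{A.2}$$

In particular, the image under $p$ of Lebesgue measure on $Q'$ has a density. Let $E_Q$ be the set where this density exceeds $T|Q|$, with $T=(C/\eta_0)^{8K}/y_0$. Then $|E_Q|\le1/T$, and (A.2) gives $|Q'\cap p^{-1}(E_Q)|\le\eta_0|Q|$. Thus $W_0=\bigcup_Q\big(Q'\setminus p^{-1}(E_Q)\big)$ satisfies
$$|\Omega\setminus W_0|\le3\eta_0,\qquad|W_0\cap Q\cap p^{-1}(E)|\le Tn^{-d}|E|,\qquad T\le\eta^{-CN}n.\tag{A.3}$$

**Step 2: replacing $W_0$ by a union of fine cubes.** Let $L=\max_i\|\partial_ip\|\ge1/d$, and now let $i$ attain this maximum. The side $h$ of the fine cubes is the largest number of the form $1/(4nl)$, $l\in\mathbb N$, with $d\Theta^2h\le y_1/(2d)$. It does not depend on $p$. By (A.1), $\partial_ip$ varies by at most $y_1L/2$ on a fine cube.

Let $W(p)$ be the union of the fine cubes that are at least half filled by
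$$W_0\cap\{|\partial_ip|\ge y_1L\}.$$
The complement of the displayed set has measure at most $4\eta_0$. Hence $|\Omega\setminus W(p)|\le8\eta_0$, which is (a).

On a fine cube $P\subset W(p)$ we have $|\partial_ip|\ge y_1L/2$. So the image of Lebesgue measure on $P$ has density at most $2h^{d-1}/(y_1L)$, and $p(P)$ is an interval of length at most $dLh$.

Fix $s\in\mathbb R$. Each such cube $P\subset Q$ with $s\in p(P)$ contains measure at least $h^d/2$ of $W_0\cap p^{-1}([s-dLh,s+dLh])$. By (A.3), there are at most $4dLTn^{-d}h^{1-d}$ of these cubes. Their image densities at $s$ sum to at most
$$8dTn^{-d}/y_1\le\eta^{-CN}n^{1-d}.$$
This proves (b).

**Step 3: stability for arbitrary bounded activations.** Put
$$a=\frac{y_1}{4d},\qquad\beta=\frac{a^2h}{4\Theta^2n^d}.$$
Suppose that $p,\tilde p\in\mathcal S$ and that $q=p-\tilde p$ has $\|q\|\le\beta$. Let $P\subset W(\tilde p)$ be a fine cube, and let $i$ be the direction used for $\tilde p$ in Step 2. For $0\le s\le1$, the function $p_s=\tilde p+sq$ satisfies
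$$|\partial_ip_s|\ge2a-\Theta\beta\ge a,\qquad|\partial_i^2p_s|\le\Theta^2\qquad\text{on }P.$$

Let $J$ be a segment crossing $P$ in direction $e_i$, and let $g$ be smooth with $\|g\|\le1$. Integration by parts gives
$$\Big|\frac{\mathrm d}{\mathrm ds}\int_Jg(p_s)\Big|=\Big|\int_J\partial_i[g(p_s)]\,\frac q{\partial_ip_s}\Big|\le\frac{2\beta}a+h\Big(\frac{\Theta\beta}a+\frac{\Theta^2\beta}{a^2}\Big)\le n^{-d}h.$$
Integrating in $s$ and in the remaining coordinates proves the inequality in (c) for smooth $g$. This bounds the total variation distance of the two image measures, so the inequality holds for all Borel $g$ with $\|g\|\le1$.

**Step 4: a $\beta$-net of $\mathcal S$.** Let $q=p-\tilde p$ with $p,\tilde p\in\mathcal S$, and fix $x\in\Omega$. The function $q_0(t)=q(tx)$ is annihilated by an operator $\prod_{j=1}^K(\frac{\mathrm d}{\mathrm dt}-i\lambda_j)$ with real $\lambda_j$ and $|\lambda_j|\le d\Lambda$.

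Define $q_j=q_{j-1}'-i\lambda_jq_{j-1}$. Then $q_K=0$, and
$$\sup_{[0,1]}|q_{j-1}|\le|q_{j-1}(0)|+\sup_{[0,1]}|q_j|.$$
Summing these inequalities and expressing $q_j(0)$ by derivatives of $q$ yields
$$\|q\|\le(C\Lambda)^K\max_{|\alpha|<K}|\partial^\alpha q(0)|.$$

By (A.1), the vectors $(\partial^\alpha p(0))_{|\alpha|<K}$ with $p\in\mathcal S$ lie in a cube of side $2\Theta^K$ and dimension at most $K^d$. Cover it by cubes of side $\beta(C\Lambda)^{-K}$, and select one $p\in\mathcal S$ for each occupied cube. The selected functions form a $\beta$-net $\mathcal N$ of $\mathcal S$. Since $\log(1/\beta)\le CN\log(n\Lambda/\eta)$,
$$\log\#\mathcal N\le CK^d\big(K^2+K\log\Lambda+\log(1/\beta)\big)\le CN^{d+2}\log(n\Lambda/\eta).$$
Together with Step 3, this proves (c). ∎
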